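# The Limits of Efficient Genotype Hiding for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the genotype-hiding problem of Ye, Cho and El Rouayheb, a user erases part of a genetic sequence so that the remainder is independent of a few sensitive genotypes. They gave an efficient mechanism for hidden Markov models (HMMs), and asked whether an efficient mechanism can come closer to the optimal rate. We show that for general HMMs no nontrivial guarantee is possible. For every $\varepsilon>0$, with a binary alphabet and only $O(\log(1/\varepsilon))$ sensitive positions, it is NP-hard under quasi-polynomial reductions to decide whether the optimal rate is at least $1-\varepsilon$ or at most $\varepsilon$. With a larger constant number of sensitive positions, this remains true when any fixed number of bits may leak. Two sensitive positions already rule out any additive guarantee better than $1/12$. In contrast, for the Li–Stephens model with uniform crossover, a fixed error probability and a fixed number of sensitive positions, we give a polynomial-time, perfectly private mechanism whose rate is arbitrarily close to optimal.

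## I. Introduction

### A. Motivation

Deleting a sensitive genotype does not hide it, since it can be imputed from the positions that remain. Ye, Cho and El Rouayheb [1] asked how many further erasures are needed to make the released sequence independent of the sensitive genotypes. Their sequential mechanism achieves this independence for every source. For an HMM with $m$ states, length $n$ and $k$ binary sensitive positions, it runs in time $O(2^knm^2)$.

Its rate, the expected fraction of positions released, can be well below the upper bound proved in [1]. The optimal rate is the value of a linear program of exponential size. The authors left open whether the gap can be closed by better efficient mechanisms and tighter bounds.

Later work has concentrated on fully observed Markov chains. Ye, Liu, Parag and El Rouayheb [2] relate the optimal hiding of the initial state to strong stationary times. Maßny, Bitar, Ye and El Rouayheb [3] find the optimal privacy-utility tradeoff among local mechanisms for binary chains. These results do not cover hidden states.

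### B. Complexity background

The NP-hardness result of [1] concerns the best processing order for the sequential mechanism. It uses a growing number of sensitive positions and a source that need not be a small HMM. Genotype hiding is a multimarginal transport problem (Lemma 1), and the hardness results of Altschuler and Boix-Adserà [4] for such problems similarly use a growing number of marginals.

With a constant number of HMMs, one might expect tractability. Their joint state space has polynomial size, and couplings that respect the order of time can be optimized by dynamic programming [5], [6]. The total variation distance between two HMMs is hard to compute to exponential precision [7], but at a given length it has a fully polynomial randomized approximation scheme [8].

### C. Setup and contributions

We prove that the optimal rate is nevertheless inapproximable when the number of sensitive positions is constant. Under a standard complexity assumption, every efficient private mechanism erases almost everything on some HMM for which almost everything could be released. Likewise, every efficiently computable upper bound is close to one on some HMM whose optimal rate is close to zero.

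The obstacle to such a result is that an HMM carries only $\log m$ bits across each position. The new ingredient in our proof is a test that certifies the equality of two long, distant strings across such a bottleneck. It relies only on three other strings each being uniformly distributed, however they are coupled.

We combine this test with known tools: the PCP theorem [9], [10], Beneš routing [11] in the manner of [12], Merkle trees [13], and the "MPC in the head" method of Ishai, Kushilevitz, Ostrovsky and Sahai [14]. We also show that the question of [1] has a positive answer for the particular HMM used in its simulations.

Section II defines the problem and Section III states the results. Section IV develops the equality test, and Section V constructs the hard models. Section VI treats the Li–Stephens model. Section VII concludes.

## II. The Genotype-Hiding Problem

The source $\mathbf X\in\{0,1\}^n$ is generated by an HMM with explicitly given rational parameters. Transition and emission probabilities may depend on the position. This dependence can be removed by including the position in the state.

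For a set $\mathcal K$ of $k$ sensitive positions, write $U=X_{\mathcal K}$. Let $P_u$ be the law of $\mathbf X$ given $U=u$. A *mechanism* is a channel from $\mathbf X$ to $\mathbf Y$ with $Y_i\in\{X_i,*\}$ for all $i$. Its *rate* is $\frac1n\sum_i\Pr(Y_i\ne *)$. Logarithms are in base two.

**Definition 1.** $R^*_\lambda$ is the largest rate of a mechanism with $I(U;\mathbf Y)\le\lambda$. The optimal rate under perfect privacy is $R^*=R^*_0$.

We use the following reformulation. A similar link between privacy and transport appears in Strack and Yang [15].

**Lemma 1.** $R^*$ is the maximum, over couplings $(\mathbf X^u)_u$ of the laws $P_u$, of the expected fraction of positions at which all the $\mathbf X^u$ agree.

*Proof.* Given a perfectly private mechanism, draw $\mathbf Y$, and then draw each $\mathbf X^u$ from $p(\mathbf x\mid \mathbf Y,u)$. The law of $\mathbf Y$ does not depend on $u$, so $\mathbf X^u\sim P_u$. These sequences agree wherever $Y_i\ne *$.

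Conversely, given a coupling and an input $\mathbf x$ with $x_{\mathcal K}=u$, draw the tuple conditionally on $\mathbf X^u=\mathbf x$. Release the positions at which the tuple agrees. The output is a function of the tuple, whose law is the same for every $u$. ∎

*Quasi-polynomial time* means time $2^{(\log s)^{O(1)}}$ on inputs of size $s$. A promise problem is *quasi-NP-hard* if every language in NP reduces to it in deterministic quasi-polynomial time.

## III. Performance of Efficient Mechanisms

**Theorem 1.** For every $\varepsilon\in(0,1/2)$ and $\lambda\ge0$, there is a constant $k$ such that, for binary HMMs with $\mathcal K=\{1,\dots,k\}$, it is quasi-NP-hard to distinguish
$$R^*\ge1-\varepsilon\qquad\text{from}\qquad R^*_\lambda\le\varepsilon .$$
For $\lambda=0$, one can take $k=O(\log(1/\varepsilon))$.

Local differential privacy for $U$ with parameter $\lambda_0$ implies $I(U;\mathbf Y)\le\lambda_0\log e$. Theorem 1 therefore also covers this relaxation, which was proposed in [1].

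**Theorem 2.** For every $\varepsilon\in(0,1/24)$, for binary HMMs with $\mathcal K=\{1,2\}$, it is quasi-NP-hard to distinguish $R^*\ge\frac12-\varepsilon$ from $R^*\le\frac5{12}+\varepsilon$.

A *scheme* is a randomized algorithm that receives the model and $\mathbf x$ and outputs a masked sequence $\mathbf y$.

**Corollary 1.** Suppose NP is not contained in bounded-error randomized quasi-polynomial time. Then no quasi-polynomial-time scheme has either of the following guarantees.

1. With $k$ as in Theorem 1, it leaks at most $\lambda$ bits on every HMM, and has rate at least $2\varepsilon$ whenever $R^*\ge1-\varepsilon$.
2. On every HMM with two sensitive positions, it is perfectly private and has rate at least $R^*-\delta$, for a fixed $\delta<1/12$.

*Proof.* Running the scheme on a constant number of samples from the model estimates its rate well enough to separate the two cases of Theorem 1 or Theorem 2. ∎

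The Li–Stephens model [16], as used in [1], has a panel of $m$ binary haplotypes. Its initial state is uniform. At each step the state is redrawn uniformly with probability $\rho$, which corresponds to crossover probability $\rho(m-1)/m$. The symbol of the current haplotype is copied with error probability $\theta$.

**Theorem 3.** Fix $k$, $\theta\in(0,1/2]$ and $\delta>0$. For every panel, every $\rho\in[0,1]$ and every set of $k$ sensitive positions, a perfectly private mechanism with rate at least $R^*-\delta$ can be constructed and run in expected polynomial time.

## IV. Testing Equality with Three Uniform Strings

We reduce from the following form of the PCP theorem. It is obtained from the gap version of 3SAT with five occurrences per variable [9], [10] by taking the clause-variable incidence graph and adding isolated vertices.

> There are a finite alphabet $\Sigma$ and a constant $c>0$ for which the following is NP-hard. Given a graph $G$ of maximum degree five on $N=2^D$ vertices, with a constraint on $\Sigma^2$ for each edge, distinguish the case that some assignment satisfies all constraints (YES) from the case that every assignment violates at least $cN$ of them (NO).

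We assume that $N$ is large, and $o(1)$ refers to $N\to\infty$.

### A. Compressing an equality test

Set $b=D^{15}$ and $\tau=2^{32}D^{10}$. A *block* is a vector of $b$ odd integers of absolute value less than $2^{16}$. We identify blocks with strings of $16b$ bits.

A pair of blocks $(a_0,a_1)$ is *typical* if $|\langle a_0,a_1\rangle|\le\tau$. By Hoeffding's inequality, a uniformly random pair satisfies
$$\Pr(\text{the pair is not typical})\le 2e^{-D^5/2}.\tag{1}$$

Fix a prime $p_0\in(b,2b]$. Define the *fingerprint* of a pair by
$$f(a_0,a_1)=\Big(a_0+a_1,\ \ \|a_0\|^2,\ \ \Big(\sum_{i=1}^b a_{0,i}\,i^j \bmod p_0\Big)_{0\le j<\tau}\Big).$$
The first component is an integer sum and needs $17b$ bits. The last is a Reed–Solomon syndrome. The last two components together need $O(D^{10}\log D)\le b$ bits. Thus $f$ maps $32b$ bits to $18b$ bits.

**Lemma 2.** Suppose that $(a_0,a_1)$ and $(a_0,a_1')$ are typical, and that $f(a_0,a_1')=f(a_0',a_1)$. Then $a_0'=a_0$ and $a_1'=a_1$.

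*Proof.* Equality of the sums gives $e:=a_0-a_0'=a_1-a_1'$. Equality of the norms gives $\|a_0-e\|^2=\|a_0\|^2$, so
$$\|e\|^2=2\langle a_0,e\rangle=2\langle a_0,a_1\rangle-2\langle a_0,a_1'\rangle\le4\tau .$$
The entries of $e$ are even, so at most $\tau$ of them are nonzero. The syndrome of $e$ is zero, and any $\tau$ columns of its Vandermonde matrix are linearly independent. Hence $e\equiv0\pmod{p_0}$. Since $|e_i|<2^{17}<p_0$, we get $e=0$. ∎

A *cell* on side $\sigma\in\{0,1\}$ has three parts:

- data $(d_2,d_3)$, consisting of two strings of $32b$ bits, with the convention $d_1=0$;
- a *guess* $g$ of $32b$ bits;
- three *seed* blocks, one of each type $i=1,2,3$.

Read each $g\oplus d_i$ as a pair of blocks. The cell is *valid* if, for each $i$, this pair is typical and its component $\sigma$ is the seed of type $i$. The output of the cell is $(f(g\oplus d_i))_{i=1}^3$.

A cell thus maps $64b$ data bits to $54b$ output bits. This is where three types are needed: with two, it would map $32b$ bits to $36b$ bits.

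A *compressor* is a series of six cells on the same side. Each cell takes the first $64b$ bits of the current string as its data and replaces them by its output. A compressor maps $120b$ bits to $60b$ bits, and it is valid if all its cells are valid.

Compressors come in *partner* pairs, one on each side. The type-$i$ seeds of two corresponding cells form a *seed pair*, with side $0$ listed first.

**Lemma 3.** Consider two partner compressors.

(a) If both are valid, all seed pairs are typical, and the outputs are equal, then the inputs are equal.

(b) For any common input, the guesses and seeds can be drawn so that the outputs are equal and, for each $i$, the type-$i$ seeds are jointly uniform. Both compressors are then valid whenever all seed pairs are typical.

*Proof.* (a) Take two corresponding cells with equal outputs. If their type-$i$ seed pair is $(a_0,a_1)$, their values of $g\oplus d_i$ have the forms $(a_0,a_1')$ and $(a_0',a_1)$. By Lemma 2, these values are equal. The case $i=1$ shows that the guesses agree, and the cases $i=2,3$ then show that the data agree. Apply this to the six cells in reverse order.

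(b) Process the cells in order. Give corresponding cells the same fresh uniform guess $g$, and define their type-$i$ seed pair to be $g\oplus d_i$. For each $i$, this pair is uniform conditionally on all earlier choices. The other claims follow from the definitions. ∎

### B. Placing the constraints on a tree

For a binary string $v$ and $j\le|v|$, let $v^{(j)}$ denote $v$ with bit $j$ flipped. We first move the instance to the hypercube.

**Lemma 4.** One can construct in polynomial time, for each $v\in\{0,1\}^D$, a circuit $\varphi_v$ of size $\mathrm{poly}(D)$ on *messages* $\mu_{v,1},\dots,\mu_{v,D}\in\{0,1\}^{60b}$, with the following property. Call $v$ *defective* if $\varphi_v$ is false or if $\mu_{v,j}\ne\mu_{v^{(j)},j}$ for some $j$. In the YES case, some choice of messages has no defective vertex. In the NO case, every choice has $\Omega(N/D)$ defective vertices.

*Proof.* See Appendix A. ∎

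Now consider the complete binary tree whose nodes are the strings of length at most $D$. Each node $v$ has messages $\mu_{v,j}\in\{0,1\}^{60b}$ for $1\le j\le|v|$.

For each internal node $v$ and each $j\le|v|$, place at $v$ a compressor on side $v_j$ with input $(\mu_{v0,j},\mu_{v1,j})$. Its partner is the compressor with index $j$ at $v^{(j)}$.

The *check* at a leaf $v$ is $\varphi_v$. The check at an internal node $v$ requires that

- for each $j\le|v|$, compressor $j$ is valid and has output $\mu_{v,j}$;
- $\mu_{v0,|v|+1}=\mu_{v1,|v|+1}$.

Let $r^i$ collect all seeds of type $i$, and call $r^i$ typical if all its seed pairs are typical. Let $w$ collect all messages and guesses. A leaf is *clean* if every check on its path from the root holds, including its own.

**Lemma 5.** (a) In the YES case, there is a law for $(r^1,r^2,r^3,w)$ under which each $r^i$ is uniform, and all checks hold whenever $r^1,r^2,r^3$ are typical.

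(b) In the NO case, for all typical $r^1,r^2,r^3$ and all $w$, at least a fraction $\gamma=\Omega(D^{-2})$ of the leaves are not clean.

*Proof.* (a) Start from leaf messages with no defective vertex. Work upward, applying Lemma 3(b) with fresh randomness to each pair of partners. By induction, partners receive equal inputs and $\mu_{v,j}=\mu_{v^{(j)},j}$ everywhere. This gives the second requirement at each internal node. For each $i$, the new type-$i$ seeds are uniform given all earlier choices, so $r^i$ is uniform.

(b) Suppose that the leaves $v$ and $v^{(j)}$ are both clean. We claim that $\mu_{x,j}=\mu_{x^{(j)},j}$ for every prefix $x$ of $v$ of length at least $j$. For length $j$, this is part of the check at the common parent of $x$ and $x^{(j)}$. Lemma 3(a) passes the equality from each prefix to the next.

In particular, $\mu_{v,j}=\mu_{v^{(j)},j}$. Thus every defective vertex is a leaf that is not clean, or is a hypercube neighbor of one. Divide the bound of Lemma 4 by $D+1$. ∎

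### C. Three views with small memory

The law in Lemma 5(a) has long-range dependence and uses a satisfying assignment. Following the idea of [14], we split it into three views, each of which can be generated with small memory and without the assignment.

Enlarge the part $w_v$ of $w$ at node $v$ by copies of the seeds at $v$ and by the gate values of a circuit for the check at $v$. The check is then expressed by $\mathrm{poly}(D)$ equations over $\mathbb F_2$ of the form
$$Q_e(w_v,w_{v0},w_{v1})+L_e^1(r_v^1)+L_e^2(r_v^2)+L_e^3(r_v^3)=0,\tag{2}$$
where $Q_e$ has degree at most two and the $L_e^i$ are linear. The equations imply the check. Conversely, if the check holds, the correct added values satisfy them.

Write $w=s^1+s^2+s^3$ as a sum of three *shares*, with superscripts taken modulo three. After this substitution, each monomial of $Q_e$ omits at least one superscript. The left side of (2) can therefore be written as $Q_e^1+Q_e^2+Q_e^3$, where $Q_e^i$ depends only on $r^i,s^{i+1},s^{i+2}$ at $v$ and its children.

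Give each equation three *mask* bits $t_e^1,t_e^2,t_e^3$, stored at its node. Call $z^j=(s^j,t^j)$ *packet* $j$. A *view of type $i$* consists of $r^i$ and its own copies of packets $i+1$ and $i+2$. It is generated by drawing the *free bits* $r^i,s^{i+1},s^{i+2},t^{i+1}$ independently and uniformly, and setting
$$t_e^{i+2}=t_e^{i+1}+Q_e^i\qquad\text{for every equation }e.\tag{3}$$
The *window* of a packet at a leaf consists of its masks on the path from the root, together with its shares on that path and at the children of the path's nodes.

We amplify the gap by repetition. Let $T=D^3$, and call a tuple $\omega=(v_1,\dots,v_T)$ of leaves an *index*. Take an independent copy of the system for every tuple of fewer than $T$ leaves. From now on, views and packets include all these copies.

The window at $\omega$ is the concatenation, for $h=1,\dots,T$, of the window at $v_h$ in copy $(v_1,\dots,v_{h-1})$. A view is *typical* if its seeds are typical in every copy.

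**Lemma 6.** (a) Each packet in a view is uniform. A view is typical with probability $1-o(1)$.

(b) In the YES case, the three views can be coupled so that, with probability $1-o(1)$, the two copies of every packet are identical.

(c) In the NO case, take any three typical views, one of each type. The fraction of indices at which the two windows of each of the three packets agree is at most $(1-\gamma)^T=o(1)$.

(d) List the indices in lexicographic order. The windows of a view at $\omega$ are functions of $\omega$ and the current state of a Markov chain. The chain has $2^{\mathrm{poly}(D)}$ states and can be constructed from $G$ in time $2^{\mathrm{poly}(D)}$. The same holds for a single uniform packet.

*Proof.* (a) Uniformity follows from (3), since $t^{i+1}$ is an independent uniform mask. For typicality, apply (1) and a union bound. There are at most $N^T=2^{D^4}$ copies, each with at most $6DN$ seed pairs of a given type.

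(b) Independently in each copy, draw $(r^1,r^2,r^3,w)$ as in Lemma 5(a), fill in the added values, and choose uniform shares with sum $w$. Any two shares are jointly uniform and independent of the seeds.

Draw $t^1$ uniformly, and put $t_e^2=t_e^1+Q_e^3$ and $t_e^3=t_e^2+Q_e^1$. Give views $3$, $1$ and $2$ the masks
$$(t_e^1,t_e^2),\qquad(t_e^2,t_e^3),\qquad(t_e^3,\ t_e^3+Q_e^2),$$
respectively. Each view has exactly its prescribed law. If all seeds are typical, then (2) holds, so $t_e^3+Q_e^2=t_e^1$ and the packets agree.

(c) Consider one copy. Define $w=s^1+s^2+s^3$, taking $s^j$ from view $j+1$. Suppose all three pairs of windows agree at a leaf. For any equation on its path, summing (3) over $i$ gives (2). The leaf is therefore clean. By Lemma 5(b), this occurs for at most a fraction $1-\gamma$ of the leaves.

Now choose $v_1,\dots,v_T$ uniformly, one after another. The copy used at step $h$ is fixed before $v_h$ is chosen, so the bounds multiply.

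(d) At index $\omega$, call a node *active* if it is on one of the $T$ paths in use, or is a child of a node on such a path. Let the state consist of the free bits at the active nodes. There are $\mathrm{poly}(D)$ such bits, and they determine the windows by (3).

Each node of each copy is active during a single interval of the lexicographic order. A transition therefore keeps the bits that remain active and draws the newly active bits uniformly. For a single packet, treat all its bits as free. ∎

## V. Hard Hidden Markov Models

### A. The source

Fix two constants: a power of two $q\ge2$, and a number $\beta\le1/2$ whose reciprocal is a power of two. Let $k=2\log q$. We identify the values of $U$ with the points of the affine plane $\mathbb F_q^2$, and take $U$ to be uniform.

A *triangle* is a set of three noncollinear points, listed in a fixed order $u_1,u_2,u_3$. Its side $\ell_j$ is the line through the two vertices other than $u_j$. Given $U=u$, the source makes the following draw independently for each triangle:

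- if $u=u_i$, it draws a view of type $i$;
- if $u$ lies on $\ell_j$ and is not a vertex, it draws a uniform packet $j$;
- otherwise, it draws nothing.

Two sides meet only in a vertex. Hence $u$ holds packet $j$ of a triangle exactly when $u\in\ell_j$.

For a line $\ell\ni u$, define the *label* $\Lambda_u(\omega,\ell)$ by concatenating, over all triangles with side $\ell$, the window at $\omega$ of the corresponding packet held by $u$. Pad the labels to a common length $B=\mathrm{poly}(D)$.

The first $k$ symbols of $\mathbf X$ spell out $U$. The remaining positions are the triples $(\omega,\ell,H)$, ordered first by $\omega$, where $H$ ranges over all affine maps $\mathbb F_2^B\to\mathbb F_2^{\log(1/\beta)}$. Set
$$X_{(\omega,\ell,H)}=\begin{cases}1,&\text{if }U\in\ell\text{ and }H(\Lambda_U(\omega,\ell))=0,\\0,&\text{otherwise.}\end{cases}\tag{4}$$
For uniform $H$, the events $H(\Lambda)=0$ have probability $\beta$ and are pairwise independent for distinct labels.

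The number of triangles is constant. By Lemma 6(d), this source is an HMM whose description can be written in time $2^{\mathrm{poly}(D)}$, which is quasi-polynomial in $N$.

### B. The rate in the YES case

For each triangle, couple the views at its vertices by Lemma 6(b). Give every other point of a side a copy of that side's packet, taken from a fixed vertex on the side. By Lemma 6(a), this is a coupling of the laws $P_u$.

With probability $1-o(1)$, for every $(\omega,\ell)$, all points of $\ell$ have the same label. All the sequences are then zero for a fraction $1-\beta$ of the maps $H$. Lemma 1 gives
$$R^*\ge1-\beta-o(1).\tag{5}$$

### C. The rate in the NO case

Lemma 6(c) forces one disagreement in each triangle. The next lemma turns this into many distinct labels on most lines.

**Lemma 7.** Let $A\subseteq\mathbb F_q^2$ have at least $\alpha q^2$ points. Give each point of $A$ a label on each line through it. Call two points *linked* if their labels on their common line are equal. Suppose that no three noncollinear points are pairwise linked. Then, for $\kappa\ge1$, the fraction of lines carrying at most $\kappa$ distinct labels is at most $52\kappa^3/(\alpha^4q)$.

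*Proof.* See Appendix B. ∎

Call a sequence *typical for $u$* if it can be generated with $U=u$ from draws in which all views are typical. By Lemma 6(a), $\mathbf X$ is typical for $U$ with probability $1-o(1)$.

Let $|A|\ge\alpha q^2>q$. For each $u\in A$, fix a sequence typical for $u$, together with typical draws that generate it. By Lemma 6(c) and a union bound over triangles, the labels satisfy the hypothesis of Lemma 7 at all but an $o(1)$ fraction of the indices $\omega$.

Since $A$ is not contained in a line, these sequences can agree at $(\omega,\ell,H)$ only by all being zero. If $\ell$ carries more than $\kappa$ labels, Chebyshev's inequality bounds the fraction of such $H$ by $1/(\beta\kappa)$. The fraction of positions at which all these sequences agree is therefore at most
$$\frac{52\kappa^3}{\alpha^4q}+\frac1{\beta\kappa}+o(1).\tag{6}$$

*Proof of Theorem 1.* Choose $\beta\in(\varepsilon/4,\varepsilon/2]$ and $\kappa=\lceil8/(\beta\varepsilon)\rceil$. Set $\alpha=1$ if $\lambda=0$, and $\alpha=2^{-4(\lambda+1)/\varepsilon}$ otherwise. Let $q$ be the least power of two with $52\kappa^3/(\alpha^4q)\le\varepsilon/8$. Then $\alpha q>1$, and (6) is at most $\varepsilon/3$ for large $N$. In the YES case, (5) gives $R^*\ge1-\varepsilon$.

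Consider the NO case with $\lambda=0$. In any coupling of the $P_u$, all sequences are typical with probability $1-o(1)$. Lemma 1 and (6) give $R^*\le\varepsilon$. Here $q=O(\varepsilon^{-7})$, so $k=O(\log(1/\varepsilon))$.

Now let $\lambda>0$, and take any mechanism with $I(U;\mathbf Y)\le\lambda$. By (6), an output that releases more than $\varepsilon n/3$ symbols is compatible with a typical sequence for fewer than $\alpha q^2$ values of $u$.

Let $E$ be the event that $\mathbf X$ is typical for $U$ and more than $\varepsilon n/3$ symbols are released. Conditioning on the indicator of $E$ gives
$$H(U\mid\mathbf Y)\le1+\log q^2-\Pr(E)\log(1/\alpha).$$
Hence $\Pr(E)\le(\lambda+1)/\log(1/\alpha)=\varepsilon/4$. The rate is at most $\varepsilon/3+\varepsilon/4+o(1)\le\varepsilon$. ∎

*Proof of Theorem 2.* Take $q=2$ and $\beta=1/2$, so that $k=2$. In the YES case, (5) gives $R^*\ge\frac12-o(1)$.

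The plane has four points, and its six lines are the pairs of points. In the NO case, fix a typical sequence for each point. At all but an $o(1)$ fraction of indices, the linked pairs form a triangle-free graph on four vertices, which has at most four edges. The sequences agree for half of the maps $H$ on a linked line, and for a quarter of them on any other line. By Lemma 1,
$$R^*\le\frac16\Big(4\cdot\frac12+2\cdot\frac14\Big)+o(1)=\frac5{12}+o(1).\qquad∎$$

## VI. Privacy Mechanism for the Li–Stephens Model

We now prove Theorem 3. Under uniform crossover, either the chain forgets its state quickly, or it usually copies one of polynomially many strings. We achieve rate $R^*-O(k\delta)$, which suffices after rescaling $\delta$.

Let $M=2^k$. Every $u$ has probability at least $\theta^k$. The constants $C$ and $C_1$ below depend only on $k,\theta,\delta$.

If $n\le C\log(nm)$, the linear program of [1] for the optimal mechanism has $6^n=\mathrm{poly}(m)$ variables, and we solve it exactly. So assume that $n>C\log(nm)$, with $C$ large.

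### A. Frequent crossover

Suppose that $\rho n\ge C_1$. Let $J$ be the set of positions at distance more than $\lceil\delta n\rceil$ from $\mathcal K$.

**Privacy mechanism.** On input $\mathbf x$ with $x_{\mathcal K}=u$, release exactly $x_J$ with probability
$$\frac{\min_{u'}p(x_J\mid u')}{p(x_J\mid u)},$$
and otherwise erase everything.

The forward algorithm computes this probability. The output law does not depend on $u$, so the mechanism is perfectly private.

At most $2k$ stretches separate a maximal interval of $J$ from the neighboring sensitive position. Let $E$ be the event that each stretch contains a redraw. For large $C_1$,
$$\Pr(E^c)\le2ke^{-\delta C_1}\le\delta\theta^k,$$
so $\Pr(E\mid u)\ge1-\delta$ for all $u$.

Condition on any pattern of redraws in these stretches for which $E$ holds. Then $X_J$ is independent of $U$, and its intervals are independent with their stationary laws. This law does not depend on the pattern. Thus $p(x_J\mid u)\ge(1-\delta)p(x_J\mid E)$ for all $u$. The mechanism releases $X_J$ with probability at least $1-\delta$, and its rate is $1-O(k\delta)$.

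### B. Rare crossover

Suppose that $\rho n<C_1$. Let $W$ be the copied string before errors. Let $\mathcal W$ be the set of strings obtainable with at most $j=\lceil C_1M/(\delta\theta^k)\rceil$ redraws, so that $|\mathcal W|\le(nm)^{j+1}$.

Put $\widetilde W=W$ if $W\in\mathcal W$, and $\widetilde W=\bot$ otherwise. By Markov's inequality, $\Pr(\widetilde W=\bot\mid u)\le\delta/M$. The forward algorithm and Bayes' rule give the laws of $\widetilde W$ given $u$ and given $\mathbf x$.

For a tuple $\mathbf w=(w^u)_u\in\mathcal W^M$, call a position $i\notin\mathcal K$ *disputed* if the bits $w_i^u$ are not all equal. Let $d(\mathbf w)$ be $1-2\theta$ times the number of disputed positions. Set $d=0$ on tuples containing $\bot$.

Minimize $\mathbb E\,d$ over couplings of the $M$ laws of $\widetilde W$ given $u$. This is a linear program of polynomial size. Call its value $V$.

**Privacy mechanism.** Sample $\widetilde W$ given $\mathbf x$. Sample a tuple from the optimal coupling, conditionally on its entry $u=x_{\mathcal K}$ being $\widetilde W$. If the tuple contains $\bot$, erase everything. Otherwise:

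- erase $\mathcal K$;
- release the other undisputed positions;
- release a disputed position with probability one if $x_i\ne w_i^u$, and with probability $\theta/(1-\theta)$ if $x_i=w_i^u$.

Given $u$ and a tuple without $\bot$, the copying errors outside $\mathcal K$ are independent with probability $\theta$. A disputed position therefore outputs $0,1,*$ with probabilities $\theta,\theta,1-2\theta$. An undisputed position outputs a noisy copy of the common bit. Neither these laws nor the law of the tuple depend on $u$, so privacy is perfect. The expected number of erasures is at most $k+V+\delta n$.

For the converse, take an optimal coupling in Lemma 1. Attach to each $\mathbf X^u$ a string $W^u$ drawn from its posterior, and let $Z^u=\mathbf X^u\oplus W^u$. For each $u$, the bits of $Z^u$ outside $\mathcal K$ are independent with mean $\theta$.

For each $\mathbf w\in\mathcal W^M$ and each disputed $i$, fix $u_i,u_i'$ with $w_i^{u_i}\ne w_i^{u_i'}$. When $(W^u)_u=\mathbf w$, the number of positions at which the $\mathbf X^u$ disagree is at least
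$$\sum_{i\text{ disputed}}\big(1-Z_i^{u_i}-Z_i^{u_i'}\big).\tag{7}$$

For fixed $\mathbf w$ and $u$, the bits of $Z^u$ in (7) form a fixed set. Their sum exceeds its mean by more than $\delta n/M$ with probability at most $e^{-2\delta^2n/M^2}$. Take a union bound over the $M|\mathcal W|^M$ choices. For large $C$, with probability at least $1-\delta$, the sum (7) is at least $d(\mathbf w)-\delta n$ for every $\mathbf w$.

Hence $n(1-R^*)\ge V-2\delta n$. The mechanism has rate at least $R^*-3\delta-k/n$, which proves Theorem 3. ∎

## VII. Conclusion and Future Work

For general HMMs, and under a standard complexity assumption, the gap left in [1] cannot be closed efficiently from either side. This holds for a constant number of sensitive positions, even when bounded leakage is allowed. A guarantee of near-optimality must therefore use more about a genetic model than its hidden Markov form. Theorem 3 shows that uniform crossover is enough, although the exponent in its running time is large.

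Our reductions take quasi-polynomial time, and it would be interesting to obtain the same gaps assuming only $\mathrm P\ne\mathrm{NP}$. The equality test needs at least three values of the secret, so our hardness results do not cover a single binary sensitive position. Another direction is to determine which models of nonuniform recombination remain tractable.

## Appendix A. Proof of Lemma 4

We use the following form of Beneš's theorem [11]. Every permutation of $\{0,1\}^D$ is a product of $2D-1$ permutations, each of which moves every point along at most one hypercube edge. Such a product can be found in polynomial time.

Identify the vertices of $G$ with $\{0,1\}^D$, and orient its edges arbitrarily. Split the edges greedily into at most nine matchings. Extend each matching to a permutation, route it, and remove loops from the routes. Each edge of $G$ becomes a simple hypercube path, and each vertex lies on at most $18D$ paths.

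The message $\mu_{v,j}$ lists one symbol of $\Sigma$ for each path that uses the edge $\{v,v^{(j)}\}$, and is padded to $60b$ bits. The circuit $\varphi_v$ checks two conditions.

1. Every path passing through $v$ has the same symbol on its two edges at $v$.
2. Some value for $v$ equals the symbol on every path starting at $v$, and satisfies the corresponding constraint with the symbol on every path ending at $v$.

A satisfying assignment gives messages with no defective vertex, by sending each value along its outgoing paths.

Conversely, assign to each nondefective vertex a value as in the second condition, and assign the other vertices arbitrarily. Every constraint whose path has no defective vertex is then satisfied. In the NO case, there are therefore at least $cN/(18D)$ defective vertices. ∎

## Appendix B. Proof of Lemma 7

The plane has $q^2+q$ lines. A uniformly random line contains a given point with probability $1/q$, and two given points with probability $1/(q^2+q)$. Thus $|A\cap\ell|$ has mean $|A|/q$ and variance at most $|A|/q$. By Chebyshev's inequality, at most a fraction $4/(\alpha q)$ of the lines contain fewer than $\alpha q/2$ points of $A$.

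Let $F$ be the set of the remaining lines that carry at most $\kappa$ labels. On each $\ell\in F$, split $A\cap\ell$ into classes of equal label. For $u\in A$, let $\nu(u)$ be the number of classes containing $u$, and let $d(u)$ be the sum of their sizes. Then $d(u)\le q\,\nu(u)$. By the Cauchy–Schwarz inequality on each line,
$$\sum_ud(u)=\sum_{\text{classes }C}|C|^2\ge|F|\,\frac{\alpha^2q^2}{4\kappa}.\tag{8}$$

Fix a class $C$ on a line $\ell\in F$. The sum $\sum_{u\in C}d(u)$ counts triples $(u,\ell',u')$ such that $u\in C$, $\ell'\in F$, and $u,u'$ lie in the same class on $\ell'$.

At most $q^2$ triples have $\ell'=\ell$. At most $q^2$ have $\ell'\ne\ell$ and $u'=u$. In every other triple, $u'$ lies off $\ell$ and is linked to $u$. Such a point $u'$ is linked to at most one point of $C$, since two would give three noncollinear, pairwise linked points. Hence $\sum_{u\in C}d(u)\le3q^2$.

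Summing over the at most $\kappa|F|$ classes gives
$$3q^2\kappa|F|\ \ge\ \sum_u\nu(u)d(u)\ \ge\ \frac1q\sum_ud(u)^2\ \ge\ \frac1{q^3}\Big(\sum_ud(u)\Big)^2.$$
With (8), this yields $|F|\le48\kappa^3q/\alpha^4$. The fraction of lines with at most $\kappa$ labels is therefore at most
$$\frac{48\kappa^3}{\alpha^4q}+\frac4{\alpha q}\le\frac{52\kappa^3}{\alpha^4q}.\qquad∎$$
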